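# Sparse solutions of linear and integer programs with bounded subdeterminants

Claude

*Autonomous unpublished manuscript*

**Abstract**

An integer matrix of full row rank is called $\Delta$-modular if its maximal subdeterminants are at most $\Delta$ in absolute value. Given such a matrix $A$, we look for a cheapest solution of $Ax=b$, $x\ge 0$, with at most $k$ nonzero entries. This problem is NP-hard already for totally unimodular matrices, where it includes the Steiner tree problem and the balancing of an acyclic network with few buffered arcs. We give a randomized algorithm which, for every fixed $\Delta$, is fixed-parameter tractable in $k$. The variables may be real or integer, and the costs may be any separable nonnegative concave functions, fixed charges included. Over basic solutions, arbitrary separable costs can be minimized. No decomposition theorem for matroids is used. The columns are colored by a random linear map, and we show that a resulting linear program can be rounded without loss unless it exposes one of a bounded number of obstructions.

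## 1. Introduction

The sparse solution problem is the following. Given a system $Ax=b$ in $n$ variables, cost functions $\varphi_e$ with $\varphi_e(0)=0$, and a positive integer $k$, find a solution with at most $k$ nonzero entries which minimizes $\sum_e\varphi_e(x_e)$. Infinite costs are allowed, so signs and integrality can be prescribed.

One source of the problem is the synchronization of data flow networks. Boros, Hammer, Hartmann and Shamir [4] showed that an acyclic network can be balanced with minimum total buffer length in strongly polynomial time, but that minimizing the number of buffered arcs is NP-hard. Their proof uses planar duality to pass between that problem and the Steiner tree problem. Both problems ask for a sparse nonnegative solution of a totally unimodular system, one over tensions and the other over flows. The Steiner tree problem is *fixed-parameter tractable* [7]: a solution with $k$ arcs can be found in time $g(k)$ times a polynomial whose degree does not depend on $k$. This raises two questions. Does the same hold for balancing, where no dual graph need exist? And if so, is the size of the subdeterminants the reason?

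The closest earlier results are due to Fomin, Golovach, Lokshtanov and Saurabh [9, 10]. In [9] they find $k$ columns of a totally unimodular matrix which span a given set of columns, in time $2^{O(k)}$ times a polynomial. This unifies the Steiner forest problem with the multiway cut problem, whose tractability was shown by Marx [13]. Their problem places no condition on the signs or values of the coefficients, and their algorithm rests on Seymour's decomposition of regular matroids [19], which does not cover larger subdeterminants. For general $0/1$ matrices the sparse solution problem is W[1]-hard, since it contains PERFECT CODE [6]. Integer programs with bounded subdeterminants have been studied extensively with linear objectives (see, e.g., [3, 8]), and so have bounds on the support of integer solutions (see, e.g., [1, 12]).

A solution is *basic* if the columns in its support are linearly independent. Let $L$ be the length of the input, and assume that the costs can be evaluated in polynomial time. We prove the following results for a $\Delta$-modular matrix $A$, with $\Delta$ given.

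- A cheapest basic solution with at most $k$ nonzero entries can be found in time $2^{\mathrm{poly}(k,\Delta)}\,n^{2\lfloor\log_2\Delta\rfloor}L^{O(1)}$, for arbitrary separable costs (Theorem 5.2).
- For nonnegative concave costs, the same bound holds for the optimum over all nonnegative real solutions with at most $k$ nonzero entries (Corollary 5.3).
- For the same costs, the optimum over nonnegative integer solutions with at most $k$ nonzero entries can be found in time $2^{\mathrm{poly}(k,\Delta)}\,n^{O(\Delta^2)}L^{O(1)}$ (Theorem 6.2).
- In particular, the balancing problem proved NP-hard in [4] is fixed-parameter tractable in the number of buffered arcs (Corollary 7.1).

All the algorithms are randomized. They never return an infeasible solution, and if a solution of finite cost exists they return an optimal one with probability at least $1/2$.

The first step of the method is a linear form of color coding [2]. For flows it amounts to coloring the vertices at random. For tensions it amounts to choosing a random circulation, as in [15], and its effect resembles flow augmentation [11]. The main new ingredient is the rounding argument which follows it, together with the use of determinants to bound the number of times the rounding can fail.

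Section 2 collects facts on subdeterminants and regular spaces. Section 3 describes the coloring and the linear program, and Section 4 the rounding. Section 5 gives the algorithm. Section 6 treats integer variables. Section 7 returns to networks, and shows that arbitrary costs cannot be allowed over nonbasic solutions. Section 8 lists open questions.

## 2. Subdeterminants and regular spaces

All vector spaces are over $\mathbb Q$. We write $\langle Z\rangle$ for the span of a family $Z$ of vectors, and $W/Z$ for the family of images of the members of $W$ modulo $\langle Z\rangle$.

A nonzero vector of a subspace is *elementary* if its support is minimal, and that support is a *circuit*. Every vector $y$ of a subspace is a sum of elementary vectors which *conform* to $y$, that is, each of their nonzero entries has the sign of the corresponding entry of $y$ [17].

Let $W$ be a finite family of vectors. The determinants of its bases, taken in any coordinate system of $\langle W\rangle$, are determined up to a common factor. Scale them to integers with greatest common divisor 1, and let $\delta(W)$ be their largest absolute value. In rank zero put $\delta(W)=1$. The number $\delta(W)$ depends only on the linear dependencies of $W$. It is not affected by sign changes, repeated vectors or zero vectors. The columns of a $\Delta$-modular matrix have $\delta\le\Delta$.

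**Lemma 2.1.**

(a) *For every subfamily $Z$ of $W$, $\delta(W)\ge\delta(Z)\,\delta(W/Z)$.*

(b) *For every basis $B$ of $W$ there is a positive integer $D\le\delta(W)$ such that all coordinates in $B$ of members of $W$ have the form $u/D$, with $u$ an integer and $|u|\le\delta(W)$.*

(c) *Every elementary dependency of $W$ is a multiple of an integer vector whose entries are at most $\delta(W)$ in absolute value.*

**Proof.** A basis of $Z$ together with a basis of $W/Z$ is a basis of $W$. Its scaled determinant is $\gamma d_1d_2$, where $d_1,d_2$ are the scaled determinants of the two parts and $\gamma\neq0$ is a constant. The products $d_1d_2$ have greatest common divisor 1, so $\gamma$ is an integer. This proves (a). Part (b) is Cramer's rule. For (c), remove one member of the circuit, extend the rest to a basis, and apply (b). □

Let $N$ be a subspace of $\mathbb Q^h$. For a set $I$ of indices, $N(I)$ denotes the space of vectors of $N$ supported in $I$. A nonempty set $I$ is *connected* if any two of its elements, possibly equal, lie in a common circuit contained in $I$. The union of two intersecting connected sets is connected. If every index lies in a circuit, then the maximal connected sets, or *components*, partition the indices, and $N$ is the direct sum of the corresponding spaces $N(I)$ (see [14, Chapter 4]).

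We call $N$ *regular* if every elementary vector is a multiple of a $\{0,\pm1\}$-vector. In a regular space we always scale elementary vectors to this form.

The rest of this section extends to regular spaces the fact that two vertices of a 2-connected graph lie on a common cycle. The arguments are of a classical kind, and are included to keep the paper self-contained.

**Lemma 2.2.** *Let $g\notin I$, and suppose that some circuit contains $g$ and meets $I$. Then there is such a circuit $C$ with $\dim N(I\cup C)=\dim N(I)+1$.*

**Proof.** Choose $C$ with $C\setminus I$ minimal. Suppose that the projection of $N(I\cup C)$ onto $C\setminus I$ has dimension at least 2. Then it has an elementary vector which is nonzero at $g$, and the support of this vector is a proper subset of $C\setminus I$. Lifting the vector and decomposing it, we get a circuit $C'\ni g$ with $C'\setminus I\subsetneq C\setminus I$. It meets $I$, since otherwise it would be a proper subset of $C$. This contradicts the choice of $C$. □

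**Lemma 2.3.** *Let $N$ be regular, and let $\Theta$ be connected with $\dim N(\Theta)=2$. After the signs of some coordinates are changed, $\Theta$ splits into three nonempty classes such that $N(\Theta)$ consists of the vectors which are constant on each class, with the three constants summing to zero.*

**Proof.** Parametrize $N(\Theta)$ by two independent coordinates $\lambda_1,\lambda_2$. The vectors with parameters $(1,0)$ and $(0,1)$ are elementary. Hence every coordinate is, up to sign, one of $\lambda_1$, $\lambda_2$, $\lambda_1+\lambda_2$, $\lambda_1-\lambda_2$. By connectivity one of the last two forms occurs. If both occurred, the vector with parameters $(1,1)$ would be elementary and would have entries of absolute values 1 and 2. □

**Lemma 2.4.** *Let $N$ be regular, and let $I$ be a connected proper subset of a connected set. Then there are elementary vectors $c,c'$, with supports $J\subseteq I$ and $J'\not\subseteq I$, such that*

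(i) *$\emptyset\ne J'\cap I\subseteq J$, and $c=c'$ on $J\cap J'$;*

(ii) *$\dim N(J\cup J')=2$;*

(iii) *$N(I\cup J')=N(I)+\langle c'\rangle$.*

**Proof.** By Lemma 2.2 there is a circuit $C$ meeting $I$ such that $R=C\setminus I$ is nonempty and $\dim N(I\cup R)=\dim N(I)+1$. Call a vector of $N(I\cup R)$ *closing* if it agrees on $R$ with a fixed elementary vector supported on $C$. Choose a circuit $J\subseteq I$ and a closing vector $y$ so that $U=(\operatorname{supp}y\cap I)\setminus J$ is as small as possible. We claim that $U=\emptyset$.

Suppose that $g\in U$. Applying Lemma 2.2 in $N(I)$, we obtain a connected set $\Theta\subseteq I$ which contains $J$ and $g$ and has $\dim N(\Theta)=2$. Change signs as in Lemma 2.3. Among the closing vectors supported in $\Theta\cup U\cup R$, choose $y'$ so that $U'=\operatorname{supp}y'\setminus(\Theta\cup R)$ is minimal. Then $|U'|<|U|$, and
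$$N(\Theta\cup U'\cup R)=N(\Theta)+\langle y'\rangle. \tag{2.1}$$
Indeed, a vector of the left-hand side which vanished on $R$ but not on $U'$ could be used to shrink $U'$.

If $y'$ is constant on one class of $\Theta$, subtract a vector of $N(\Theta)$ to make it vanish there. The other two classes form a circuit, and we have contradicted the choice of $J$ and $y$.

So $y'$ takes at least two values on each class. Pick one index $i_1,i_2,i_3$ from each class, and subtract from $y'$ the vector of $N(\Theta)$ which agrees with it at $i_1$ and $i_2$. Up to scaling, the result is the only vector of the three-dimensional space (2.1) which vanishes at $i_1$ and $i_2$. Hence it is elementary. Its entries on $R$ are $\pm1$, so its entry at $i_3$ satisfies
$$y'_{i_1}+y'_{i_2}+y'_{i_3}\in\{0,\pm1\}.$$
But raising the three summands one at a time from their smallest to their largest values gives four distinct sums. This proves the claim.

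It follows that $\dim N(J\cup R)=2$. Let $c'$ be an elementary vector of this space which is nonzero on $R$, and let $c$ be an elementary vector with support $J$. The support $J'$ of $c'$ contains $R$. It meets $J$, because $R$ is a proper subset of the circuit $C$. By Lemma 2.3, $c'$ agrees with $c$ or with $-c$ on $J\cap J'$, and we choose the sign of $c$ accordingly. Now (i)–(iii) hold. □

## 3. Coloring the columns

In Sections 3–5, $A$ is any rational matrix of full row rank $m$ whose columns $a_e$ have $\delta\le\Delta$. We identify a set of indices with the corresponding family of columns. After row operations we may assume that $A$ contains an identity matrix. Put
$$K=2k^2\Delta^2,\qquad \ell=\lfloor\log_2\Delta\rfloor,$$
and let $p$ be the least prime greater than $2K\Delta^2$. The entries and the nonzero maximal subdeterminants of $A$ are ratios of integers of absolute value at most $\Delta$. Thus $A$ can be reduced modulo $p$, and independent columns remain independent.

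For the analysis, fix a cheapest basic solution $x^*$ among those with at most $k$ nonzero entries. We assume that its cost is finite, and denote its support by $F^*$.

The algorithm maintains a small set $X$ of columns with $b\in\langle X\rangle$, and a subset $P\subseteq X$. The pair $(X,P)$ is *correct* if $P\subseteq F^*$. For a correct pair write
$$T=\langle X\rangle,\qquad F=F^*\setminus P=\{f_1,\dots,f_h\}.$$
The sets $F$ and $X$ need not be disjoint. The *pattern* of $F$ consists of the space and the linear map
$$N=\Big\{c\in\mathbb Q^h:\ \sum_i c_ia_{f_i}\in T\Big\},\qquad \tau:N\to T,\quad \tau(c)=\sum_i c_ia_{f_i}.$$
Since $F$ is independent, $\tau$ is injective.

The pattern determines the nonzero values of $x^*$. Indeed, the system
$$\tau(v)+\sum_{e\in P}x_ea_e=b,\qquad v\in N, \tag{3.1}$$
has the unique solution $v_i=x^*_{f_i}$, $x_e=x^*_e$. As $v$ has no zero entry, every index lies in a circuit of $N$.

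Let $d=|X|+k$. Choose a uniformly random $d\times m$ matrix $\Pi$ over $\mathbb F_p$, and put $\pi(a)=\Pi a \bmod p$. Fix a basis $B_0\supseteq F^*$ of $X\cup F^*$, and call $\pi$ *good* if it maps $B_0$ to linearly independent vectors. The images of $B_0$ are independent uniform random vectors. So $\pi$ fails to be good with probability less than $\sum_{i\ge1}p^{-i}=1/(p-1)$.

A *guess* consists of candidates for $h$, $N$, $\tau$ and the vectors $\eta_i=\pi(a_{f_i})$. To list the candidates for the pattern, extend a basis of $X$ by members of $F$ to a basis of $X\cup F$. The coordinates of the $a_{f_i}$ in this basis determine $N$ and $\tau$, and they are bounded as in Lemma 2.1(b). Hence we can list $2^{O(kd\log p)}$ guesses, one of which is correct.

Until the end of Section 4 we assume that $(X,P)$ and the guess are correct, and that $\pi$ is good. Define the *color classes*
$$E_i=\{e:\ \pi(a_e)=\eta_i,\ \varphi_e(v_i)<\infty\},\qquad i=1,\dots,h.$$
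They are disjoint, and $f_i\in E_i$. Write $E_J=\bigcup_{i\in J}E_i$. For a vector $z$ supported on the color classes, let $s(z)\in\mathbb Q^h$ be its vector of *color sums*, $s_i(z)=\sum_{e\in E_i}z_e$.

The purpose of the coloring is that a short combination of columns which lies in $T$ is determined by its color sums.

**Lemma 3.1.** *Let $z$ be supported on at most $K$ columns of the color classes. If $Az\in T$, then $s(z)\in N$ and $Az=\tau(s(z))$.*

**Proof.** By linearity we may assume that $z$ is an elementary dependency of the columns modulo $T$. By Lemma 2.1 we may also assume that it is integral, with entries at most $\Delta$ in absolute value. Consider
$$u=Az-\sum_i s_i(z)a_{f_i}.$$
This vector lies in $\langle B_0\rangle$, and $\pi(u)=0$. It is an integer combination of columns whose coefficients have total absolute value at most $2K\Delta$.

Extend $B_0$ to a basis of $A$, and take $D$ from Lemma 2.1(b). The coordinates of $Du$ in this basis vanish outside $B_0$, and are integers of absolute value at most $2K\Delta^2<p$. Since $\pi$ is good, they are divisible by $p$. Thus $u=0$. □

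Now consider the linear program
$$\begin{aligned}
\min\quad&\sum_i\sum_{e\in E_i}\varphi_e(v_i)\,\xi_e,\\
\text{s.t.}\quad&\sum_i c_i\sum_{e\in E_i}\xi_ea_e=\tau(c),&&c\in N,\\
&\sum_{e\in E_i}\xi_e=1,&&i=1,\dots,h,\\
&\xi\ge0.
\end{aligned}\tag{3.2}$$
It suffices to impose the first equations for a basis of $N$. The incidence vector of $F$ is feasible. Let $\bar\xi$ be an optimal solution.

A *selection* on a set $I$ of colors is a choice of columns $e_i\in E_i$ with $\bar\xi_{e_i}>0$, one for each $i\in I$. It *satisfies* a vector $c\in N(I)$ if $\sum_{i\in I}c_ia_{e_i}=\tau(c)$.

**Lemma 3.2.** *A selection on all the colors which satisfies every $c\in N$ yields an optimal basic solution with at most $k$ nonzero entries.*

**Proof.** The incidence vector $\chi$ of the selection is feasible for (3.2), and so is $\bar\xi+\varepsilon(\bar\xi-\chi)$ for small $\varepsilon>0$. Hence $\chi$ is optimal. Put $x_{e_i}=v_i$, and give $P$ its values from (3.1). Then $Ax=b$, and $x$ costs no more than $x^*$. Under $\pi$ the support of $x$ has the same images as $F^*$. These images are independent, so $x$ is basic. □

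## 4. Rounding the linear program

We try to construct the selection of Lemma 3.2 one circuit at a time. Every failure will produce a small set of columns of the following kind.

**Definition.** A set $Z$ of at most $K$ columns is an *obstruction* if there are a set $J$ of colors with $Z\subseteq E_J$, a set $H\subseteq J$ of one or two colors, and a basis $(c^j)_{j\in H}$ of $N(J)$ which restricts to the unit vectors on $H$, such that
$$\delta\big(Z\cup\{\tau(c^j):j\in H\}\big)\ge2.$$

We begin with single circuits.

**Lemma 4.1.** *In time $2^{\mathrm{poly}(k,\Delta)}$ times a polynomial in the size of* (3.2), *one can either find an obstruction or establish both of the following.*

(a) *$N$ is regular.*

(b) *For every elementary $c\in N$, with support $J$, and every $e\in E_J$ with $\bar\xi_e>0$, a selection on $J$ is known which contains $e$ and satisfies $c$.*

**Proof.** Let $c$ be elementary, with support $J$. Since $N$ is the space of dependencies of $F/X$, we may scale $c$ to an integer vector with entries at most $\Delta$ in absolute value. Consider the polyhedron
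$$R_c=\Big\{\xi\in\mathbb Q^{E_J}:\ \xi\ge0,\ \sum_{i\in J}c_i\sum_{e\in E_i}\xi_ea_e=\tau(c)\Big\}.$$
A vertex $\xi$ of $R_c$ has independent support, and $\tau(c)$ is an integer combination of columns. By Lemma 2.1(b), every nonzero product $c_i\xi_e$, $e\in E_i$, has absolute value at least $1/\Delta$. Thus every nonzero $\xi_e$ is at least $1/\Delta^2$.

If $\|\xi\|_1\le k$, the vertex therefore has at most $k\Delta^2\le K$ nonzero entries. Apply Lemma 3.1 to the vector with entries $c_i\xi_e$. Since $\tau$ is injective, $s_i(\xi)=1$ for all $i\in J$, and so $\|\xi\|_1=|J|$. It follows that the minimum of $\|\xi\|_1$ over $R_c$ is $|J|$, and that it is attained by the restriction of $\bar\xi$.

Consider the face of $R_c$ on which $\|\xi\|_1=|J|$ and $\xi$ vanishes outside the support of $\bar\xi$. Given $e$ as in (b), maximize $\xi_e$ over this face. We obtain a vertex $\xi$ of $R_c$ whose support $Z$ contains $e$ and has at most $K$ elements.

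Suppose that $|c_i\xi_g|\ne|c_j|$ for some $i,j\in J$ and $g\in Z\cap E_i$. The family $Z\cup\{\tau(c)/c_j\}$ then has an elementary dependency with two nonzero entries of different absolute values. By Lemma 2.1(c) it has $\delta\ge2$, so $Z$ is an obstruction with $H=\{j\}$.

Otherwise all the $|c_j|$, $j\in J$, are equal, and $\xi$ is a $0/1$ vector with color sums 1. This is the selection required in (b). If no obstruction is found for any $c$ and $e$, then (a) and (b) hold. □

The next lemma is the central step. Each column common to two circuits is known to be usable in the second circuit. The lemma shows that these columns can all be used together.

**Lemma 4.2.** *Assume* (a) *and* (b) *of Lemma* 4.1. *Let $c,c'$ be elementary vectors with distinct, intersecting supports $J,J'$, such that $c=c'$ on $J\cap J'$ and $\dim N(J\cup J')=2$. Given a selection $(e_i)_{i\in J}$ which satisfies $c$, one can either find an obstruction or extend it to a selection on $J\cup J'$ which also satisfies $c'$.*

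**Proof.** Let $y^0$ be the vector with entry $c_i$ at $e_i$, for $i\in J$. For each $j\in J\cap J'$, take a selection on $J'$ which contains $e_j$ and satisfies $c'$. Let $y^j$ be the vector with entry $c'_i$ at its column of color $i$. Let $Z$ be the union of the supports of all these vectors, so that $|Z|\le k+k^2\le K$.

We look for the extension inside $Z$ by exhaustive search. We show that it exists if
$$\delta\big(Z\cup\{\tau(c),\tau(c')\}\big)=1. \tag{4.1}$$
This suffices. If (4.1) fails, then $Z$ is an obstruction for the colors $J\cup J'$, where $H$ consists of one color of $J\setminus J'$ and one of $J'\setminus J$.

Put $\mu=|J\cap J'|$ and $y=\sum_{j\in J\cap J'}y^j-y^0$. Then
$$Ay+\tau(c)-\mu\,\tau(c')=0. \tag{4.2}$$
For $i\in J'$, every nonzero entry of $y$ on $E_i$ has the sign of $c'_i$. This holds also for $i\in J\cap J'$, since the entry of $-y^0$ at $e_i$ is cancelled by that of $y^i$. For $i\in J\setminus J'$, the only nonzero entry of $y$ on $E_i$ is $-c_i$, at $e_i$.

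Decompose the dependency (4.2) into conforming elementary dependencies, and take one which involves $\tau(c)$. By (4.1) it can be scaled to
$$Az+\tau(c)-\alpha\,\tau(c')=0,$$
where $z$ is a $\{0,\pm1\}$-vector conforming to $y$, and $\alpha\in\{0,1\}$. Lemma 3.1 and the injectivity of $\tau$ give
$$s(z)=\alpha c'-c.$$
If $\alpha=0$, the color sums on $J\cap J'$ have the wrong sign. Hence $\alpha=1$.

On each color class the nonzero entries of $z$ have a single sign, so the color sums determine their number:

- On the colors of $J\cap J'$, $z$ vanishes.
- On the colors of $J\setminus J'$, $z$ equals $-y^0$.
- On each color $i\in J'\setminus J$, $z$ has exactly one nonzero entry, equal to $c'_i$. Call its column $e_i$.

Consequently $\sum_{i\in J'}c'_ia_{e_i}=A(z+y^0)=\tau(c')$. □

**Proposition 4.3.** *In time $2^{\mathrm{poly}(k,\Delta)}$ times a polynomial in the size of* (3.2), *one can find either an obstruction or an optimal basic solution with at most $k$ nonzero entries.*

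**Proof.** Solve (3.2) and apply Lemma 4.1. We stop whenever an obstruction appears.

Treat each component of $N$ separately. Maintain a connected subset $I$ of it, and a selection on $I$ which satisfies all of $N(I)$. Initially $I$ is a circuit, and the selection comes from Lemma 4.1(b).

If $I$ is not yet the whole component, find $c,c'$ as in Lemma 2.4 by enumeration. Apply Lemma 4.2 to the restriction of the selection to $J$. By Lemma 2.4(i), the new columns have colors outside $I$. By Lemma 2.4(iii), the enlarged selection satisfies all of $N(I\cup J')$. The set $I\cup J'$ is connected, so we may continue with it.

Since $N$ is the direct sum over its components, the union of the final selections satisfies all of $N$. Lemma 3.2 completes the proof. □

## 5. The algorithm

We now show that only a few obstructions can occur in succession. For a correct pair $(X,P)$, with $F=F^*\setminus P$, define
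$$r(X)=\operatorname{rank}(F^*/X),\qquad \Phi(X,P)=\delta(X/F).$$
We have $0\le r(X)\le k$ and, by Lemma 2.1(a), $1\le\Phi(X,P)\le\Delta$. Enlarging $X$ cannot increase $r$ or decrease $\Phi$.

**Lemma 5.1.** *Under the assumptions of Section* 3, *let $Z$ be an obstruction. Then either $r(X\cup Z)<r(X)$, or there is a set $Q\subseteq F$ with $|Q|\le2$ and*
$$\Phi(X\cup Z\cup Q,\ P\cup Q)\ge2\,\Phi(X,P).$$

**Proof.** Suppose that $r(X\cup Z)=r(X)$. As $P\subseteq X$, this means that
$$\langle F\rangle\cap(T+\langle Z\rangle)=\langle F\rangle\cap T. \tag{5.1}$$
Let $J$, $H$ and $(c^j)$ be as in the definition of an obstruction. We first show that
$$\langle Z\rangle\cap(T+\langle F\rangle)\subseteq\tau(N(J))\subseteq\langle F\rangle. \tag{5.2}$$
Let $Az=t+u$, where $z$ is supported in $Z$, $t\in T$ and $u\in\langle F\rangle$. By (5.1), $u\in T$, and so $Az\in T$. Lemma 3.1 gives $Az=\tau(s(z))$, and $s(z)$ is supported in $J$. This proves (5.2).

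Put $Q=\{f_j:j\in H\}$ and $F'=F\setminus Q$. By Lemma 2.1(a),
$$\Phi(X\cup Z\cup Q,\ P\cup Q)\ \ge\ \delta\big((Z\cup Q)/F'\big)\cdot\delta\big(X/(F\cup Z)\big). \tag{5.3}$$

Consider the second factor. By (5.2), a vector of $T$ which lies in $\langle F\rangle+\langle Z\rangle$ already lies in $\langle F\rangle$. Thus $X/(F\cup Z)$ and $X/F$ have the same dependencies, and this factor equals $\Phi(X,P)$.

For the first factor, we claim that $\langle Z\rangle+\tau(N(J))$ meets $\langle F'\rangle$ only in zero. By (5.2), a vector in the intersection has the form $\tau(c)$ with $c\in N(J)$. Since it lies in $\langle F'\rangle$, the vector $c$ vanishes on $H$, and therefore $c=0$.

So reduction modulo $\langle F'\rangle$ preserves the dependencies of $Z\cup\{\tau(c^j):j\in H\}$. It also sends $\tau(c^j)$ to the image of $a_{f_j}$. The first factor in (5.3) is therefore $\delta(Z\cup\{\tau(c^j):j\in H\})\ge2$. □

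The algorithm does not know which alternative holds, so it tries all sets $Q$, including the empty one.

**algorithm** Search$(X,P,t)$;

**begin**

1. Choose a new random map $\pi$.
2. For every guess, run the procedure of Proposition 4.3. Abandon the guess if some step cannot be carried out.
3. Whenever the procedure returns a vector, record it if it is a basic solution of finite cost with at most $k$ nonzero entries.
4. Whenever it returns a set $Z$ with $|Z|\le K$, and $t>0$, call Search$(X\cup Z\cup Q,\ P\cup Q,\ t-1)$ for every set $Q$ of at most two columns outside $P$ with $|P\cup Q|\le2\ell$.

**end**

**Theorem 5.2.** *Let $A$ be $\Delta$-modular, and let the costs $\varphi_e:\mathbb Q\to\mathbb Q\cup\{\infty\}$ be computable in polynomial time, with $\varphi_e(0)=0$. Suppose that $Ax=b$ has a basic solution of finite cost with at most $k$ nonzero entries. Then a cheapest such solution can be found, with probability at least $1/2$, in time*
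$$2^{\mathrm{poly}(k,\Delta)}\;n^{2\lfloor\log_2\Delta\rfloor}\;L^{O(1)}.$$

**Proof.** Assume first that we know a set $X_0$ of at most $k+1$ columns which spans $b$. Call Search$(X_0,\emptyset,k+\ell)$, and return the cheapest recorded solution.

For validity, follow a chain of calls with correct pairs, starting at the first call. Suppose that $\pi$ is good in the current call. By Proposition 4.3, the correct guess yields an optimal solution or an obstruction. In the latter case Lemma 5.1 gives a next correct pair, for which either $r$ has decreased (take $Q=\emptyset$) or $\Phi$ has at least doubled.

The first event can happen at most $k$ times, and the second at most $\ell$ times. Only the second enlarges $P$. Hence the limits on $t$ and $|P|$ never interrupt the chain, and it ends with an optimal solution after at most $k+\ell+1$ calls. In each call $\pi$ is drawn after $X$ has been determined. The probability that some map on the chain is not good is therefore less than
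$$\frac{k+\ell+1}{p-1}\le\frac{2k\Delta}{4k^2\Delta^4}\le\frac12.$$
Repetition reduces this probability as far as needed.

For the running time, note that $|X|\le k+1+(k+\ell)(K+2)$ in every call. So each call has $2^{\mathrm{poly}(k,\Delta)}$ guesses. A call is specified by at most $k+\ell$ guesses and by a sequence of sets $Q$ of total size at most $2\ell$. The number of calls is thus at most $2^{\mathrm{poly}(k,\Delta)}n^{2\ell}$.

It remains to find $X_0$. We use iterative compression [16]. Let $a_1,\dots,a_m$ be a basis of $A$, and let $A^ix=b^i$ be the system reduced modulo $\langle a_1,\dots,a_i\rangle$. Its columns have $\delta\le\Delta$, and $b^i$ is spanned by at most $k$ of them. The empty set spans $b^m=0$.

If at most $k$ columns span $b^i$, then together with $a_i$ they span $b^{i-1}$. The algorithm above, with all costs zero, replaces these columns by at most $k$ columns spanning $b^{i-1}$. After $m$ such steps we have $X_0$. Repeating each step, and the final search, $O(\log(m+2))$ times keeps the total probability of failure below $1/2$. □

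We say that the costs are *nonnegative concave* if each $\varphi_e$ is finite, nonnegative and concave on $[0,\infty)$, with $\varphi_e(0)=0$. Such a function is nondecreasing. An example is a fixed charge for $x_e>0$ plus a nonnegative multiple of $x_e$.

**Corollary 5.3.** *For $\Delta$-modular $A$ and nonnegative concave costs, the bounds of Theorem* 5.2 *hold for finding a cheapest real solution of $Ax=b$, $x\ge0$, with at most $k$ nonzero entries.*

**Proof.** Suppose that the support of a solution carries a dependency. If the dependency has entries of both signs, moving along it traces a segment of solutions, and by concavity one endpoint is no more expensive. Otherwise we can decrease variables along it until one becomes zero. In both cases the support shrinks and the cost does not increase.

So only basic solutions need be considered. Apply Theorem 5.2 with infinite costs on negative values. □

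## 6. Integer solutions

An optimal integer solution need not be basic when $\Delta>1$. However, it is close to basic. The following lemma is a form of a theorem of Kuhlmann and Weismantel [12]. We include a proof of the bound that we need.

**Lemma 6.1.** *Let $G$ be a set of columns with $\delta(G)\le\Delta$ which has no nonzero dependency with entries in $\{0,\pm1\}$. Then $|G|-\operatorname{rank}G\le2\Delta(\Delta-1)$.*

**Proof.** Let $B$ be a basis of $G$ whose determinant has the largest absolute value, and let $M$ be the matrix of coordinates of $G\setminus B$ in $B$. All subdeterminants of $M$ have absolute value at most 1, and its nonzero entries have absolute value at least $1/\Delta$.

The lattice generated by $B$ has index $\delta(G)$ in the lattice generated by $G$. So the columns of $M$ fall into at most $\Delta$ classes modulo integer vectors. By assumption, no column of $M$ is integral.

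Fix a nonzero class, and a row in which its entries are not integers. These entries take at most two values. Suppose that $q$ columns of the class have the same value $\theta$ there. It suffices to show that $q\le\Delta$.

The difference of any two of these columns is integral. By assumption it has an entry $\pm2$, so some row has entries $1$ and $-1$ on the two columns. This row is integral on the whole class. If it had a third nonzero entry among the $q$ columns, two of its entries would be equal and nonzero. Together with the row having $1$ and $-1$ on those two columns, it would give a subdeterminant $\pm2$.

Thus, on the $q$ columns, every difference of two unit vectors occurs as a row, up to sign. Taking $q-1$ independent such rows and the row $(\theta,\dots,\theta)$ gives the subdeterminant $\pm q\theta$. Hence $q\le1/|\theta|\le\Delta$. □

**Theorem 6.2.** *Let $A$ be $\Delta$-modular and let the costs be nonnegative concave. If $Ax=b$, $x\ge0$, has an integer solution with at most $k$ nonzero entries, then a cheapest one can be found, with probability at least $1/2$, in time $2^{\mathrm{poly}(k,\Delta)}\,n^{O(\Delta^2)}L^{O(1)}$.*

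**Proof.** The costs are nondecreasing, and a set of nonnegative integer vectors has finitely many minimal members. So an optimum exists. Let $x$ be the lexicographically smallest optimum, and let $G$ be its support.

There is no nonzero integer $z$ with $Az=0$ and $|z_e|\le x_e$ for all $e$. Otherwise $x+z$ and $x-z$ would both be feasible, by concavity both would be optimal, and one would be lexicographically smaller than $x$.

In particular, Lemma 6.1 applies to $G$. Moreover, by Lemma 2.1(c), the columns with $x_e\ge\Delta$ are independent. Extend them to a basis of $G$. The remaining set $G'$ has at most $2\Delta(\Delta-1)$ columns, and their values lie in $\{1,\dots,\Delta-1\}$.

Enumerate $G'$ and its values, and subtract their contribution from $b$. Apply Theorem 5.2 with the bound $k-|G'|$; if this bound is zero, just test whether the remainder of $b$ vanishes. Use infinite costs for negative values, for nonintegral values, and for nonzero values on $G'$. Return the cheapest solution obtained. □

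## 7. Minimizing the number of buffered arcs

Let $(V,E)$ be an acyclic network with nonnegative integer lengths $w$. Following [4], a vector $x\ge0$ of integer buffers makes the network *time consistent* if there are vertex times $t_i$ with
$$t_i-t_j=w_{ij}+x_{ij},\qquad (i,j)\in E. \tag{7.1}$$
For rooted networks this is the same as being balanced. MINIMUM ARC-COST BALANCING asks whether $k$ positive buffers suffice.

**Corollary 7.1.** *For nonnegative concave buffer costs, a cheapest time-consistent assignment with at most $k$ buffered arcs, if one exists, can be found with probability at least $1/2$ in time $2^{\mathrm{poly}(k)}L^{O(1)}$. In particular,* MINIMUM ARC-COST BALANCING *has a randomized fixed-parameter algorithm.*

**Proof.** Let $C$ be the signed fundamental cycle matrix of a spanning forest. It has full row rank and is totally unimodular [18, Chapter 19]. The system (7.1) is solvable exactly when $Cx=-Cw$. Apply Theorem 6.2 with $\Delta=1$. □

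With linear costs, this solves the weighted buffer assignment problem of [4] under a limit on the number of buffered arcs. With the vertex–arc incidence matrix in place of $C$, the same algorithm solves the uncapacitated fixed-charge transshipment problem on at most $k$ arcs.

The spanning problem of [9] is also a special case, now for every $\Delta$-modular matrix. Given columns $a_1,\dots,a_q$ to be spanned, put $b=\sum_j(\Delta+1)^ja_j$. By Lemma 2.1(b), a coordinate of $b$ in any basis vanishes only if the same coordinate of every $a_j$ does. So a set of columns spans $b$ exactly when it spans all the $a_j$.

Finally, for arbitrary costs the restriction to basic solutions cannot be removed from Theorem 5.2, under the usual complexity assumptions.

**Proposition 7.2.** *With costs in $\{0,\infty\}$ and nonbasic solutions allowed, deciding whether there is a solution of finite cost with at most $k$ nonzero entries is* W[1]-*hard, even for incidence matrices of digraphs.*

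**Proof.** We reduce from MULTICOLORED CLIQUE (see [5]), with classes $V_1,\dots,V_q$ and $q\ge4$. We may assume that $V_1$ and $V_2$ are single vertices adjacent to all others. Direct every edge from the lower class to the higher one.

Consider real flows satisfying conservation at every vertex of the transitive tournament on $\{1,\dots,q\}$. Deleting a vertex leaves this graph connected. So the conservation law is the only linear relation which all these flows satisfy on the arcs at a given vertex. Avoiding finitely many hyperplanes, choose such a flow $\gamma$ with integer values so that, at every vertex, each integer relation with coefficients at most $q^2$ in absolute value is a multiple of the conservation law. The choice depends only on $q$.

Allow only the values $0$ and $\gamma_{ij}$ on the arcs from $V_i$ to $V_j$. Fix the value $\gamma_{12}$ on the arc from $V_1$ to $V_2$, move it to the right-hand side, and put $k=\binom q2-1$. A multicolored clique gives a solution.

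Conversely, take a solution and restore the fixed arc. By the choice of $\gamma$, each vertex is joined by the same number of used arcs to each of the other classes. Starting from $V_1$, we see that every class is reached, and hence that every pair of classes is joined by a used arc. By the choice of $k$, each pair is joined by exactly one. So exactly one vertex of each class is used, and these vertices form a clique. □

## 8. Concluding remarks

We have shown that a fixed bound on the subdeterminants suffices for randomized fixed-parameter algorithms which find sparse nonnegative solutions, real or integer. The Steiner tree problem and the problem of buffering few arcs were linked in [4] by planar duality. They are solved here by one algorithm, which makes no use of the graph behind the matrix.

Several questions remain open. The degree of our polynomial grows with $\Delta$, and we do not know whether the problem is fixed-parameter tractable in $k$ and $\Delta$ together. We have not derandomized the coloring. The dependence on $k$ is much worse than the $2^{O(k)}$ obtained in [9] for spanning columns of a totally unimodular matrix, and it would be interesting to reach that bound with sign constraints.
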